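\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}
\def\F{\mathbb F}\def\G{\mathbb G}\def\T{\mathcal T}

\title{When does the dependence between two samples change their Wasserstein cost?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two samples of size $n$ in $\R^d$, $d\geqslant2$, are observed in pairs $(X_i,Y_i)$ whose joint law is arbitrary and may vary with $n$. For regular marginals, equal or different, we prove that no joint law gives an asymptotically larger bias to the empirical transport cost than independence does. For $d\geqslant3$ and an exponent $p>1$, the bias is equivalent to that of independent samples if and only if $n^{1/d}|X-T^{-1}(Y)|\to\infty$ in probability, where $T$ is the optimal map. This holds even if one sample is a deterministic function of the other. In the plane all polynomial scales contribute, and we compute their effect for the quadratic cost on the square. We deduce the limit law of the empirical quadratic cost for every joint law and every $d\geqslant2$.\\
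\textit{Keywords:} Wasserstein costs, dependent samples, optimal matching, limit theorems.\\
\textit{MSC Classification:} 60F05, 60D05, 62G20, 49Q22.
\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Motivation}

Samples to be compared often come in pairs, as when two computer codes are run on the same inputs. Berthet, Fort and Klein \cite{BFK} proved a central limit theorem (CLT) for the Wasserstein cost between two such samples on the line, with no assumption on the joint law of a pair. Their limiting variance depends on this law, and their rate does not. Equal marginals are treated in \cite{BF}. We ask what the joint law does in higher dimension.

The new feature there is the bias, which is the cost of a random matching problem. For the quadratic cost it is as large as the fluctuations when $d=4$, and larger when $d\geqslant5$. For independent samples its order is known \cite{AKT,MNW}. Exact constants were obtained in \cite{BB,DSS,GT} for $d\geqslant3$ and in \cite{AST,AGGT,Xu} for $d=2$, the last paper dealing with two different laws. CLTs can be found in \cite{dBL,HKSM,MBNW}.

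Much less is known under dependence. The upper bounds of \cite{HSM} hold for every joint law, and Remark 2.4 of that paper observes that special joint laws give faster rates. Weakly correlated planar point clouds are studied in \cite{CM}. These results do not tell which joint laws change the leading term of the bias. No argument based on weak dependence can tell, since the law of a paired sample may be singular with respect to that of two independent samples.

\subsection{Setting}

Let $(X_i,Y_i)_{i\leqslant n}$ be i.i.d. with law $\Pi$ and marginals $F$ and $G$, and let $\F_n,\G_n$ be the two empirical measures. For a cost $c$, write $W_c(\mu,\nu)$ for the infimum of $\int c\,d\gamma$ over the couplings $\gamma$ of $\mu$ and $\nu$. We study
\[
b_n(\Pi)=\E\,W_c(\F_n,\G_n)-W_c(F,G),\qquad b_n^\otimes=b_n(F\otimes G).
\]
Our main result compares these two numbers, uniformly in $\Pi$.

\subsection{Overview of the paper}

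\noindent\textbf{Organization.} Sections \ref{s:hyp} and \ref{s:res} give the assumptions and the results, and Section \ref{s:concl} says what is left open. The proofs are in Section \ref{s:proofs}, apart from some transport estimates kept for Section \ref{s:app}.\smallskip

\noindent\textbf{About the assumptions.} As in \cite{BFK}, they bear on $F$, $G$ and $c$ only. In particular $\Pi$ need not have a density.\smallskip

\noindent\textbf{Method.} We allow mass to stay unmatched at a price, as in unbalanced transport \cite{LMS}, and cut the problem into local ones by a partition of unity, in the manner of the IMS localization formula. A local problem cannot see a pair whose members are far apart. The difficulty is to match the leftover mass at negligible cost. The key observation is that one observation moves only $O(1/n)$ of this mass, so that it fluctuates essentially like an empirical measure. We also use that the relaxed cost, as a function of its two \emph{marginals}, satisfies the inequality that \cite{BFK} require of $c$ under the name of measure property. These two facts on network flows go back to Granot and Veinott \cite{GV} and to Shapley \cite{Sh}.

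\section{Notation and assumptions}\label{s:hyp}
\subsection{Notation}

Fix $d\geqslant2$ and $p\geqslant1$. Put
\[
\Gamma(t)=t^{2-d}\ \ (d\geqslant3),\qquad \Gamma(t)=\log(e+1/t)\ \ (d=2),\qquad r_n^2=\frac{\Gamma(n^{-1/d})}{n}.
\]
Thus $r_n=n^{-1/d}$ if $d\geqslant3$, and $r_n$ is of order $\sqrt{\log n/n}$ if $d=2$. We write $\T(\mu,\nu)$ for the transport cost associated with $|x-z|^p$, between two measures of the same finite mass.

\subsection{Assumptions}

There are constants $A\geqslant1$ and $\eta>0$ such that the following conditions hold.

\subsubsection{Condition $(FG)$}
The law $F$ is carried by a convex body $\Omega\subset\R^d$, on which its density $f$ lies between $1/A$ and $A$. The law $G$ is the image of $F$ by a Borel injection $T:\Omega\to\R^d$.

\subsubsection{Condition $(CFG)$}
There are bounded Borel functions $\varphi,\psi$ such that $\Delta(x,z)=c(x,Tz)-\varphi(x)-\psi(Tz)$ satisfies
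\[
A^{-1}|x-z|^p\leqslant\Delta(x,z)\leqslant A|x-z|^p,\qquad x,z\in\Omega.
\]
Then $T$ is the optimal map, and $\varphi,\psi$ are Kantorovich potentials.

\subsubsection{Condition $(C)$}
There is a metric $\varrho$ on $\Omega$ such that
\[
A^{-1}|x-z|\leqslant\varrho(x,z)\leqslant A|x-z|,\qquad|\Delta(x,z)-\varrho(x,z)^p|\leqslant A|x-z|^{p+\eta}.
\]
If $p=1$ we require $\Delta=\varrho$.

\begin{example}
For $F=G$ and $c(x,y)=|x-y|^p$, take $T=\mathrm{id}$, $\varphi=\psi=0$ and the Euclidean metric.
\end{example}

\begin{example}\label{ex:quad}
Let $c(x,y)=|x-y|^2$, and let $F,G$ have H\"older densities $f,g$ bounded away from zero on smooth uniformly convex bodies. By \cite{Caf}, $T=\nabla u$ with $D^2u$ H\"older and uniformly positive definite. Here $\Delta(x,z)=2(u(x)-u(z)-\nabla u(z)\cdot(x-z))$. The conditions hold with $p=2$, and $\varrho$ is the Riemannian distance of the tensor $H=D^2u$.
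\end{example}

Put $Z_i=T^{-1}(Y_i)$, which has law $F$, and let $\F'_n$ be the empirical measure of the $Z_i$. Then
\begin{equation}\label{dec}
W_c(\F_n,\G_n)=\frac1n\sum_{i=1}^n\big(\varphi(X_i)+\psi(Y_i)\big)+W_\Delta(\F_n,\F'_n),
\end{equation}
so that $b_n(\Pi)=\E W_\Delta(\F_n,\F_n')$. From now on we identify $\Pi$ with the law of $(X,Z)$. Dependence will be measured by the normalized Coulomb interaction of a pair,
\[
\kappa_n(\Pi)=\int\min\Big(1,\frac{\Gamma(|x-z|)}{\Gamma(n^{-1/d})}\Big)\,d\Pi(x,z).
\]

\section{Statement of the results}\label{s:res}
\subsection{Comparison with independent samples}

The first result needs none of the conditions above.

\begin{theorem}\label{th:any}
For every measurable cost with values in $[0,1]$, on arbitrary spaces, and for every joint law, $b_n(\Pi)\leqslant b_n^\otimes+4/\sqrt n$.
\end{theorem}

All the other results assume $(FG)$, $(CFG)$ and $(C)$.

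\begin{theorem}\label{th:main}
There are $\alpha=\alpha(d,p,\eta)>0$ and $C=C(d,p,\eta,A,\Omega)$ such that $C^{-1}r_n^p\leqslant b_n^\otimes\leqslant Cr_n^p$ and, for every $n$ and every $\Pi$,
\begin{equation}\label{main}
1-C\kappa_n(\Pi)^\alpha\leqslant\frac{b_n(\Pi)}{b_n^\otimes}\leqslant1+C(nr_n^2)^{-\alpha}.
\end{equation}
Moreover, if two joint laws $\Pi,\Pi'$ dominate the same symmetric measure $\sigma\geqslant0$ on $\Omega^2$, then
\begin{equation}\label{gen}
|b_n(\Pi)-b_n(\Pi')|\leqslant Cr_n^p\Big(\kappa_n(\Pi-\sigma)+\kappa_n(\Pi'-\sigma)+\frac1{nr_n^2}\Big)^\alpha.
\end{equation}
\end{theorem}

Since $nr_n^2\to\infty$, independence is asymptotically the worst case. Every fixed joint law with $\P(Y=T(X))=0$ attains this worst case. For instance, a uniform sample of the cube is asymptotically as hard to match with its own mirror image as with an independent sample.

\begin{remark}
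Both sides of \eqref{main} are specific to $d\geqslant2$. For uniform marginals on $[0,1]$ and $p=2$, the joint quantile process gives $nb_n(\Pi)\to\E|X-Y|$. This limit takes every value in $[0,1/2]$, and equals $1/3$ under independence.
\end{remark}

The condition $\kappa_n\to0$ is also necessary.

\begin{theorem}\label{th:iff}
Let $(\Pi_n)$ be any sequence of joint laws.
\begin{enumerate}
\item Let $d\geqslant3$, $p>1$, and let $\varrho$ be geodesic, as it is in both examples. Then $b_n(\Pi_n)/b_n^\otimes\to1$ if and only if $\kappa_n(\Pi_n)\to0$, that is, if and only if $n^{1/d}|X-T^{-1}(Y)|\to\infty$ in probability.
\item Let $F=G$ be uniform on $[0,1]^2$ and $c(x,y)=|x-y|^2$. Then
\[
b_n(\Pi_n)=\frac{\E\log(1+\sqrt n|X-Y|)+o(\log n)}{\pi n}=\big(1-\kappa_n(\Pi_n)+o(1)\big)\frac{\log n}{2\pi n}.
\]
\end{enumerate}
\end{theorem}

For independent samples the second formula is that of \cite{AST}.

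\subsection{Limit theorems}

Now fix $\Pi$ and put $a(x)=\P(Y=T(X)\mid X=x)$. To first order, the bias sees $\Pi$ only through this function.

\begin{theorem}\label{th:lim}
Let $d\geqslant3$, and let $\varrho$ be the Riemannian distance of a continuous positive definite tensor $H$ on $\Omega$. There is a function $\beta_{d,p}$ on $[0,1]$, positive on $[0,1)$ and zero at $1$, such that, in $L^1$,
\[
n^{p/d}W_\Delta(\F_n,\F'_n)\to B(\Pi)=\int_\Omega\beta_{d,p}(a)\,f^{1-p/d}(\det H)^{p/(2d)}\,dx.
\]
\end{theorem}

The value $\beta_{d,p}(0)$ is the bipartite matching constant of \cite{GT}. In Example \ref{ex:quad} we have $\det H=f/g\circ T$. Hence \eqref{dec}, the bound $b_n(\Pi)\leqslant Cr_n^2$ and the classical CLT give the following multivariate counterpart of the theorem of \cite{BFK}.

\begin{corollary}
In Example \ref{ex:quad}, for any joint law $\Pi$, put
\[
\sigma^2(\Pi)=\mathrm{Var}\big(\varphi(X)+\psi(Y)\big),\qquad B(\Pi)=\int\beta_{d,2}(a)\,(f\cdot g\circ T)^{-1/d}\,dF\quad(d\geqslant3),
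\]
and $\mathcal E_n=W_2^2(\F_n,\G_n)-W_2^2(F,G)$. Then
\begin{align*}
\sqrt n\,\mathcal E_n&\to_{law}\mathcal N(0,\sigma^2(\Pi))&&\text{if }d=2,3,\\
\sqrt n\,\mathcal E_n&\to_{law}\mathcal N(B(\Pi),\sigma^2(\Pi))&&\text{if }d=4,\\
n^{2/d}\mathcal E_n&\to B(\Pi)\text{ in probability}&&\text{if }d\geqslant5.
\end{align*}
For $d\geqslant4$, $\sqrt n\,\mathcal E_n$ has a centered limit if and only if $Y=T(X)$ almost surely.
\end{corollary}

The first line is essentially known, see \cite{MBNW,HKSM}.

\section{Conclusion}\label{s:concl}

In dimension three or more, a pairing lowers the leading term of the bias only if it follows the optimal map at the scale of the spacing between sample points. Three points remain open. We have not proved that $\kappa_n\to0$ is necessary when $p=1$. In the plane, necessity is proved only for the quadratic cost and the uniform law. Finally, the exponent $\alpha$ given by the proof is small, and we do not know its best value.

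\section{Proofs}\label{s:proofs}

The constants $C$ and $\alpha>0$ may change from line to line, and $r=r_n$. Optimal plans are selected measurably. A bi-Lipschitz change of variables preserves the assumptions and changes $\kappa_n$ by a bounded factor. We therefore take $\Omega=[0,1]^d$, except in Section \ref{s:lim}.

\subsection{Transport estimates}\label{s:est}

The statements of this subsection are proved in the Appendix. For every exponent $p\geqslant1$,
\begin{equation}\label{emp}
C^{-1}r_n^p\leqslant\E\,\T(\F_n,F)\leqslant Cr_n^p.
\end{equation}
By the triangle and Jensen inequalities, $b_n(\Pi)\leqslant Cr^p$ and $b_n^\otimes\geqslant r^p/C$.

There is a vector kernel $J$, with $|J(w,x)|\leqslant C|w-x|^{1-d}$, such that $u(x)-\int_\Omega u=\int_\Omega\nabla u(w)\cdot J(w,x)\,dw$ for all $u\in\mathcal C^1$. Call $h$ a \emph{mesh} if $1/h$ is an integer and $h\geqslant n^{-1/d}$, and divide $\Omega$ into cubic cells of side $h$. Let $F_Q$ be $F$ conditioned on the cell $Q$. For a signed measure $D$ put
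\[
\mathcal A_hD=\sum_QD(Q)F_Q,\qquad V_hD=\int J(\cdot,x)\,d(\mathcal A_hD)(x)=\int J_h(\cdot,x)\,dD(x).
\]
Here $|J_h(w,x)|\leqslant C(|w-x|+h)^{1-d}$.

\begin{lemma}\label{l:fluct}
Let the signed measure $D$ be a function of $n$ i.i.d. pairs whose coordinates have law $F$, with $\E D=0$. Assume that changing one pair changes $D$ by a measure of total variation at most $8/n$, carried by the $R$-neighbourhood of the old and new points. Then, for every mesh $h\leqslant R$ and every $q\geqslant0$,
\[
\E\int_\Omega|V_hD|^q\leqslant C_q\big((R/h)^d\,\Gamma(h)/n\big)^{q/2}.
\]
\end{lemma}

The next lemma completes a partial transport plan.

\begin{lemma}\label{l:comp}
Let $\mu,\nu$ be the empirical measures of two i.i.d. samples from $F$, with sizes in $[n/2,n]$ and any mutual dependence. Let $\gamma$ be a random measure with marginals $(1-s)\mu$ and $(1-s')\nu$, where $0\leqslant s,s'\leqslant1$. Put $D=s\mu-s'\nu$ and $S=\int s^pd\mu+\int s'^pd\nu$. If $0\leqslant c_0(x,z)\leqslant C|x-z|^p$, $h$ is a mesh and $0<\varepsilon\leqslant1$, then
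\[
\E\Big(W_{c_0}(\mu,\nu)-\int c_0\,d\gamma\Big)_+\leqslant C\varepsilon r^p+C\varepsilon^{1-p}\big(h^p\,\E S+\E\|V_hD\|_p^p\big).
\]
\end{lemma}

\begin{lemma}\label{l:stab}
Put $W_n=W_{\varrho^p}(\F_n,\F'_n)$. The following hold uniformly in the joint laws.
\begin{enumerate}
\item $\E|W_\Delta(\F_n,\F'_n)-W_n|\leqslant Cn^{-\alpha}r^p$.
\item If $\Pi$ and $\widetilde\Pi$ are within $\tau$ in total variation, their samples can be coupled so that $\E|W_n-\widetilde W_n|\leqslant C\tau^\alpha r^p$.
\item If $(1-\tau)n\leqslant m\leqslant n$ with $\tau\leqslant1/2$, then $\E|W_m-W_n|\leqslant C\tau^\alpha r^p$.
\end{enumerate}
\end{lemma}

By the first item we may assume from now on that $\Delta=\varrho^p$.

\subsection{The relaxed cost}

Let $\omega(s)=s^p+s^{2p}$ and $\ell>0$. For finitely supported measures of any masses, define
\[
\Phi(\mu,\nu)=\min\Big\{\int\varrho^p\,d\gamma+\ell^p\int\omega(s)\,d\mu+\ell^p\int\omega(s')\,d\nu\Big\}.
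\]
The minimum is over $\gamma\geqslant0$ with marginals $(1-s)\mu$ and $(1-s')\nu$, where $s,s'\geqslant0$. We call $s$ and $s'$ the \emph{defects}. The function $\Phi$ is convex and positively homogeneous in $(\mu,\nu)$, and does not change if an atom is split into several atoms at the same place. Since $\omega$ is strictly convex, the optimal defects are unique. Thus the leftover $D(\mu,\nu)=s\mu-s'\nu$ is well defined, and
\begin{equation}\label{anti}
D(\nu,\mu)=-D(\mu,\nu).
\end{equation}

\begin{lemma}\label{l:exch}
Let $\mu^+$ and $\nu^+$ be obtained by adding an atom at $x$ to $\mu$ and an atom at $z$ to $\nu$. Then
\begin{equation}\label{monge}
\Phi(\mu^+,\nu^+)+\Phi(\mu,\nu)\leqslant\Phi(\mu^+,\nu)+\Phi(\mu,\nu^+).
\end{equation}
This remains true for any cost and any convex $\omega$. Moreover, the total variation of $D(\mu^+,\nu)-D(\mu,\nu)$ is at most the added mass.
\end{lemma}

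\begin{proof}
Let $\gamma$ and $\gamma'$ be optimal for $(\mu^+,\nu)$ and $(\mu,\nu^+)$. View the matrix $\gamma-\gamma'$ as a flow on a bipartite graph: a positive entry is an arc from its row to its column, and a negative entry is the reverse arc. Decompose this flow into directed cycles and directed paths, each path going from a vertex of positive net outflow to one of negative net outflow. Let $\Theta$ be the signed matrix formed by the paths that start at $x$.

No arc enters $x$ or $z$. Hence $\Theta$ agrees with $\gamma$ on row $x$ and vanishes on column $z$. Each entry, row sum and column sum of $\Theta$ lies between $0$ and the corresponding quantity for $\gamma-\gamma'$. Therefore $\gamma-\Theta$ is admissible for $(\mu,\nu)$, and $\gamma'+\Theta$ is admissible for $(\mu^+,\nu^+)$. At each old atom, their two defects lie between those of $\gamma$ and $\gamma'$ and have the same sum. Convexity of $\omega$ gives \eqref{monge}.

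Now run the same argument without $z$. It shows that $\gamma-\Theta$ is optimal for $(\mu,\nu)$. Away from $x$, the marginals of $\Theta$ have total variation equal to the mass that $\gamma$ matches at $x$. Adding the mass left unmatched at $x$ proves the last claim.
\end{proof}

\subsection{Proof of \eqref{gen} and of the lower bound in \eqref{main}}\label{s:loc}

\noindent\textbf{Step 1: Localization.}
An \emph{$R$-partition} is a family of functions $\chi_k\geqslant0$ summing to one, such that for a fixed constant $C_0$ the supports $B_k$ have diameter at most $C_0R$, each point lies in at most $C_0$ of them, and each $\chi_k^{1/p}$ is $C_0/R$-Lipschitz. To build one, take a compactly supported Lipschitz function $\theta\geqslant0$ that is positive on the unit cube. Put $\chi=\theta^p/\sum_{k\in\mathbb Z^d}\theta(\cdot-k)^p$, and rescale the translates $\chi(\cdot-k)$. Define
\[
\Phi^{loc}=\sum_k\Phi(\chi_k\F_n,\chi_k\F'_n).
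\]

\begin{proposition}\label{p:loc}
Let $R\leqslant1$ be such that $K=(nr^2/\Gamma(R))^{1/(4d+2)}\geqslant2$, and let $\ell$ be within a factor $C_0$ of $R/K$. Then $\E\Phi^{loc}$ depends on $\Pi$ only through its restrictions to the sets $B_k\times B_k$. If these restrictions are symmetric, then
\[
\E|W_n-\Phi^{loc}|\leqslant Cr^p/K.
\]
\end{proposition}

\begin{proof}
The $k$-th term is a function of the i.i.d. traces $(\delta_{X_i}|_{B_k},\delta_{Z_i}|_{B_k})$. Their law is determined by $F$ and $\Pi|_{B_k\times B_k}$, which proves the first claim. If this restriction is symmetric, the law of a trace is invariant under exchange of its two components.

We first bound $\Phi^{loc}$ from above. Take an optimal matching for $W_n$. In the $k$-th problem, give each of its edges $(x,z)$ the mass $\min(\chi_k(x),\chi_k(z))/n$. These masses sum to at most $1/n$. The defect at $x$ is $s=(1-\chi_k(z)/\chi_k(x))_+$, and
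\[
\chi_k(x)\,\omega(s)\leqslant2p^p\big|\chi_k^{1/p}(x)-\chi_k^{1/p}(z)\big|^p\leqslant C\varrho(x,z)^p/R^p.
\]
The same holds at $z$. The bounded overlap gives
\begin{equation}\label{ims}
\Phi^{loc}\leqslant(1+CK^{-p})W_n.
\end{equation}

Conversely, let $\gamma$ be the sum of the local optimal plans. Its defect is $s=\sum_k\chi_ks_k$, so $s^p\leqslant\sum_k\chi_ks_k^p$, and likewise for $s'$. In the notation of Lemma \ref{l:comp},
\[
\int\varrho^pd\gamma\leqslant\Phi^{loc},\qquad\E S\leqslant\ell^{-p}\,\E\Phi^{loc}\leqslant C(r/\ell)^p,\qquad D=\sum_kD(\chi_k\F_n,\chi_k\F'_n).
\]
By \eqref{anti} and the symmetry of the traces, $\E D=0$. By Lemma \ref{l:exch}, adding or deleting a point $x$ changes $D$ by at most $\sum_k\chi_k(x)/n=1/n$, and only within distance $C_0R$ of $x$.

Choose $h\in[R/K^2,2R/K^2]$ with $1/h$ an integer. Then
\[
(R/h)^d\,\Gamma(h)\leqslant K^{4d}\,\Gamma(R)=K^{-2}\,\Gamma(n^{-1/d}).
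\]
In particular $h$ is a mesh, and Lemma \ref{l:fluct} gives $\E\|V_hD\|_p^p\leqslant C(r/K)^p$. Also $h^p\,\E S\leqslant C(r/K)^p$. Lemma \ref{l:comp} with $\varepsilon=1/K$ yields $\E(W_n-\Phi^{loc})_+\leqslant Cr^p/K$. Together with \eqref{ims}, this proves the proposition.
\end{proof}

\noindent\textbf{Step 2: Separating the close pairs.}
Let $\Lambda\leqslant\Pi$, and split $\Lambda=\Lambda_0+\Lambda_1$ according to whether $|x-z|\leqslant R$ or not. Suppose that $\Lambda_0$ has mass at most $\tau$, that $\Lambda$ has mass at least $4\tau$, and that balls of radius $2R$ have $F$-measure at most $\tau/2$.

Let $U_x$ be the set of pairs with both coordinates farther than $2R$ from $x$. Then $\Lambda_1(U_x)\geqslant2\tau$. Hence the measure
\[
\Lambda_0(dx,dz)\,\frac{\mathbf 1_{U_x}(x',z')}{\Lambda_1(U_x)}\,\Lambda_1(dx',dz')
\]
has first marginal $\Lambda_0$ and second marginal at most $\Lambda_1$. Along this measure, replace $(x,z)$ and $(x',z')$ by $(x,z')$ and $(x',z)$. We obtain a measure $\widetilde\Lambda$ with the marginals of $\Lambda$, carried by $\{|x-z|>R\}$, and we have moved a mass of at most $2\tau$.\smallskip

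\noindent\textbf{Step 3: Conclusion.}
Let $\kappa$ be the bracket in \eqref{gen}. We may assume that it is small. Define $R$ by $\Gamma(R)=\sqrt\kappa\,nr^2$. Then $\Gamma(R)\geqslant\kappa^{-1/2}$, so $R^d\leqslant C\sqrt\kappa$. By Markov's inequality, $\Lambda=\Pi-\sigma$ and $\Lambda'=\Pi'-\sigma$ give mass at most $\sqrt\kappa$ to $\{|x-z|\leqslant R\}$. Take $\tau=C\sqrt\kappa$.

If the common mass of $\Lambda$ and $\Lambda'$ is less than $4\tau$, then Lemma \ref{l:stab} gives \eqref{gen}. Otherwise the same lemma allows us to replace $\Pi,\Pi'$ by $\sigma+\widetilde\Lambda$ and $\sigma+\widetilde\Lambda'$. Choose an $R$-partition whose supports have diameter at most $R$. On each $B_k\times B_k$ both laws coincide with $\sigma$. Proposition \ref{p:loc}, in which $K=\kappa^{-1/(8d+4)}$, then proves \eqref{gen}.

Finally, $\kappa_n(F\otimes F)\leqslant C/(nr^2)\leqslant C'\kappa_n(\Pi)$. The case $\sigma=0$ therefore gives the lower bound in \eqref{main}.

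\subsection{Proof of Theorem \ref{th:any} and of the upper bound in \eqref{main}}

A configuration $\zeta$ is a finite family of $X$-atoms and $Z$-atoms, each of mass $1/n$. By \eqref{monge}, for a new $X$-atom $x$ and a new $Z$-atom $z$,
\[
I_\zeta(x,z)=\Phi(\zeta+x)+\Phi(\zeta+z)-\Phi(\zeta+x+z)-\Phi(\zeta)\geqslant0.
\]
For $n'>0$ and $t\in[0,1]$, let $\zeta_t$ be the superposition of three independent Poisson processes: pairs with intensity $tn'\Pi$, and single atoms of each type with intensity $(1-t)n'$ times the corresponding marginal. Since $\Phi$ grows at most linearly with the number of atoms, we can differentiate its expectation with respect to the intensity \cite[Chapter 19]{LP}. This gives
\begin{equation}\label{poi}
\frac{d}{dt}\E\Phi(\zeta_t)=-n'\int\E I_{\zeta_t}(x,z)\,d\Pi(x,z)\leqslant0.
\end{equation}

\noindent\textbf{Arbitrary costs.} For Theorem \ref{th:any}, use the original spaces and the cost $c$, with $\omega(s)=s$, $\ell=1$ and $n'=n$. Then $\Phi=W_c$ for measures of equal mass, and one atom changes $\Phi$ by at most $1/n$. A Poisson variable $N$ with mean $n$ satisfies $\E|N-n|\leqslant\sqrt n$. So each of $\E\Phi(\zeta_1)$ and $\E\Phi(\zeta_0)$ is within $2/\sqrt n$ of its counterpart for samples of size $n$, and \eqref{poi} proves the theorem.\smallskip

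\noindent\textbf{The upper bound in \eqref{main}.} Return to $\omega(s)=s^p+s^{2p}$. For large $n$ take
\[
\ell=(nr^2)^{1/4},\qquad n'=n-n^{2/3},\qquad m_0=\lfloor n-2n^{2/3}\rfloor.
\]
Outside an event of probability $O(e^{-n^{1/3}/C})$, whose contribution is negligible, the number of atoms of each type lies in $[m_0,n]$.

Let $m\in[m_0,n]$. Apply Lemma \ref{l:comp} to an optimal plan for $\Phi(\F_m,\F'_m)$, with $h=1$ and $\varepsilon=1/\ell$. Since $D$ has mass zero, $V_1D=0$, and we obtain $b_m(\Pi)\leqslant\E\Phi(\F_m,\F'_m)+Cr^p/\ell$. Averaging over subsamples gives $b_n(\Pi)\leqslant b_m(\Pi)$, by convexity. Hence
\[
b_n(\Pi)\leqslant\E\Phi(\zeta_1)+Cr^p(\ell^{-1}+n^{-1/3}).
\]

Let $N,N'$ be the two numbers of atoms in $\zeta_0$. Use the optimal plan between the two normalized empirical measures, multiplied by $\min(N,N')/n$. Its mean cost is at most $b_{m_0}^\otimes$, again by convexity. Its defects are at most $2|N-N'|/n$, so its mean penalty is at most $C\ell^pn^{-p/2}=C(r/\ell)^p$. By the last item of Lemma \ref{l:stab},
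\[
\E\Phi(\zeta_0)\leqslant b_n^\otimes+Cr^p(nr^2)^{-\alpha}.
\]
Combining these two bounds with \eqref{poi}, we get
\begin{equation}\label{gain}
b_n(\Pi)\leqslant b_n^\otimes+Cr^p(nr^2)^{-\alpha}-n'\int_0^1\!\!\int\E I_{\zeta_t}(x,z)\,d\Pi(x,z)\,dt.
\end{equation}
This ends the proof of Theorem \ref{th:main}.

\subsection{Proof of Theorem \ref{th:iff}}
\subsubsection{Dimension at least three}

Sufficiency follows from \eqref{main}. For necessity we keep the notation of \eqref{gain}, but multiply lengths by $n^{1/d}$ and give each atom mass one. This multiplies $\Phi$ by $n/r^p$. In the new units $\E\Phi(\zeta_t)\leqslant Cn$ and $\ell\to\infty$. All balls below are $\varrho$-balls.

If $\kappa_n(\Pi_n)\not\to0$, there are $M_0,\tau>0$ such that $\Pi_n(\varrho\leqslant M_0)\geqslant\tau$ along a subsequence. By \eqref{gain}, it suffices to bound $\int\E I_\zeta\,d\Pi_n$ from below by a positive constant, for $\zeta=\zeta_t$, $t\leqslant1/2$ and $n$ large. We shall choose successively $M\geqslant M_0+1$, then $L\geqslant M$, then an integer $N$, all independent of $n$ and $t$. The constants $C$ and $C_1$ do not depend on them.\smallskip

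\noindent\textbf{Step 1: A favourable event.}
Fix an optimal plan for $\Phi(\zeta)$. Call an edge \emph{sound} if it has positive mass, length at most $M$, and defects at most $M/\ell$ at both ends. The mass of the edges longer than $M$ and the number of atoms with defect above $M/\ell$ are both at most $\Phi(\zeta)/M^p$. Hence at most $C\Phi(\zeta)/M^p$ of the $X$-atoms belong to no sound edge.

Cut the domain into equal cubes with diameter at most $M$ and side of order $M$. A cube that contains no $X$-end of a sound edge either has less than half its expected number of $X$-atoms, or contains at least $M^d/C$ of the exceptional atoms. The expected proportion of such cubes is thus at most $CM^{-p}$.

Let $E_x$ be the event that
\begin{itemize}
\item every point within $10M$ of $x$ is within $M$ of the $X$-end of a sound edge;
\item at most $N/2$ atoms of $\zeta$ are within $2L$ of $x$.
\end{itemize}
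Then $\int\P(E_x^c)\,dF(x)\leqslant CM^{-p}+CL^d/N$. We choose $M$, and later $N$, so that this is at most $\tau/2$.\smallskip

\noindent\textbf{Step 2: The price of new atoms.}
Assume $E_x$ and $\varrho(x,z)\leqslant M_0$. The Kuhn--Tucker theorem attaches multipliers $u_i,v_j$ to the atoms $x_i,z_j$ of $\zeta$. They satisfy $u_i+v_j\leqslant\varrho(x_i,z_j)^p$, with equality on the edges of the plan. The defect at $x_i$ minimizes $\ell^p\omega(s)-su_i$ over $s\geqslant0$, and similarly at $z_j$.

Let $u_*$ and $v_*$ be the smallest multipliers of each type on the sound edges whose $X$-end is within $11M$ of $x$. For two such edges $(x_a,z_a)$ and $(x_b,z_b)$ we have $u_a+v_b\geqslant-(u_b+v_a)\geqslant-\varrho(x_b,z_a)^p$. Also $u_a,v_a\leqslant\ell^p\omega'(M/\ell)$. Therefore
\begin{equation}\label{uv}
-CM^p\leqslant u_*+v_*\leqslant M^p,\qquad u_*,v_*\leqslant C\ell M^{p-1}.
\end{equation}

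Let $\zeta'$ be obtained from $\zeta$ by adding $i$ $X$-atoms within distance one of $x$, and $j$ $Z$-atoms within distance one of $z$. Take an optimal plan for $\zeta'$. For a new atom $e$ with defect $s_e$, let $\lambda_e$ be the sum of $\ell s_e$ and of the integral of $\varrho^{p-1}$ over the edges at $e$. We claim that
\begin{equation}\label{exc}
\Phi(\zeta')-\Phi(\zeta)-iu_*-jv_*\geqslant\sum_e\lambda_e-C_1(i+j)M^p.
\end{equation}

By the optimality conditions, $\Phi(\zeta')-\Phi(\zeta)$ is at least the sum of the penalties of the new atoms and of the reduced costs of the edges at these atoms. Here the reduced cost of an edge is $\varrho^p$ minus the multiplier of its old end, if it has one.

Consider an edge of length $w$ from a new $X$-atom to an old atom $z_k$. If $w\geqslant5M$, follow a geodesic along this edge for a distance $5M$, and pick the end $x_a$ of a sound edge within $M$ of the point reached. Then
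\[
w^p-v_k\geqslant w^p-(w-4M)^p+u_a\geqslant w^{p-1}+u_*.
\]
If $w<5M$, pick $x_a$ within $M$ of $x$, which gives $w^p-v_k\geqslant w^{p-1}+u_*-CM^p$. Edges from a new $Z$-atom to an old atom are treated in the same way, with $z_a$ in place of $x_a$ and $3M$ in place of $4M$. By \eqref{uv}, an edge between two new atoms has reduced cost at least $0\geqslant u_*+v_*+2w^{p-1}-CM^p$. Finally, since $p>1$,
\[
\ell^p\omega(s)-su_*\geqslant(\ell s)^p-CM^{p-1}\ell s\geqslant\ell s-C'M^p,
\]
and likewise for $v_*$. Summing these inequalities proves \eqref{exc}.\smallskip

\noindent\textbf{Step 3: Two clusters interact.}
Let $\Psi(i,j)$ be the left side of \eqref{exc} when the new atoms are exactly at $x$ and $z$. If $N$ atoms are added at one of these points, at least half of their mass is unmatched or travels farther than $L$. So, once $\ell\geqslant L^{p-1}$,
\[
\min\big(\Psi(N,0),\Psi(0,N)\big)\geqslant N(L^{p-1}/2-C_1M^p).
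\]
On the other hand, matching the two clusters with each other gives $\Psi(N,N)\leqslant CNM^p$, by \eqref{uv}. Put $\Sigma=\Psi(N,0)+\Psi(0,N)$. Choose $L$ so large that both terms of $\Sigma$ exceed $NM^p$ and that $\Psi(N,N)\leqslant\Sigma/2$. Telescoping gives
\[
\sum_{0\leqslant i,j<N}I_{\zeta+ix+jz}(x,z)=\Sigma-\Psi(N,N)\geqslant\Sigma/2.
\]
Thus one of the terms is at least $\Sigma/(2N^2)$.

We now let the new atoms move. By \eqref{monge} and convexity, $\Psi(i,j)\leqslant\Psi(i,0)+\Psi(0,j)\leqslant\Sigma$ for $i,j\leqslant N$. Hence $\sum_e\lambda_e\leqslant C\Sigma$, by \eqref{exc}. Moving each new atom by at most $\delta\leqslant1$ increases the cost of an optimal plan by at most $C\delta\sum_e(1+\lambda_e)\leqslant C\delta\Sigma$. Then \eqref{exc} gives $\sum_e\lambda_e\leqslant C\Sigma$ for the moved configuration too, so the argument can be reversed. Thus $\Phi$ changes by at most $C\delta\Sigma$.

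Take $\delta=1/(CN^2)$ with $C$ large. We have found $i,j<N$, depending on $\zeta$, such that
\begin{equation}\label{pos}
I_{\zeta'}(x,z)\geqslant\frac{\Sigma}{4N^2}\geqslant\frac1{4N}
\end{equation}
whenever $\zeta'$ is $\zeta$ with $i$ more $X$-atoms within $\delta$ of $x$ and $j$ more $Z$-atoms within $\delta$ of $z$.\smallskip

\noindent\textbf{Step 4: Conclusion.}
Since $t\leqslant1/2$, the intensity of the single atoms gives mass at least $\delta^d/C$ to each ball of radius $\delta$. For fixed $i,j<N$, draw the new atoms independently from $F$ conditioned on the two balls, and call the result $\zeta_{ij}$. On $E_x$ it has at most $3N$ atoms in these balls. The multivariate Mecke formula \cite[Theorem 4.4]{LP} and the positivity of $I$ give
\[
\E\big[I_{\zeta_{ij}}(x,z)\mathbf 1_{E_x}\big]\leqslant(CN\delta^{-d})^{2N}\,\E I_\zeta(x,z).
\]
Summing over $i,j$ and using \eqref{pos}, we obtain
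\[
\E I_\zeta(x,z)\geqslant\frac{\P(E_x)}{4N^3(CN\delta^{-d})^{2N}}\qquad\text{when }\varrho(x,z)\leqslant M_0.
\]
The $\Pi_n$-integral of $\P(E_x)$ over $\{\varrho\leqslant M_0\}$ is at least $\tau/2$. This is the required lower bound.

\subsubsection{The square}

We use the linearization of \cite{AST}. Take a mesh $h$ of order $(\log n)^2/\sqrt n$. Applying \eqref{emp} inside each cell gives $\E\T(\F_n,\mathcal A_h\F_n)\leqslant C\log\log n/n$, and the same holds for $\G_n$.

By Chernoff's bound, the densities of $\mu=\mathcal A_h\F_n$ and $\nu=\mathcal A_h\G_n$ are within $1/\log n$ of $1$, outside an event whose probability is smaller than any power of $1/n$. This involves only the two marginal samples. For probability densities with values in $[m_-,m_+]$ on a convex set,
\[
m_+^{-1}\|\mu-\nu\|_{H^{-1}}^2\leqslant\T(\mu,\nu)\leqslant m_-^{-1}\|\mu-\nu\|_{H^{-1}}^2,
\]
where $\|\cdot\|_{H^{-1}}$ is dual to $\|\nabla\cdot\|_2$; see \cite{Lo,Pe}.

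By reflection, the Neumann Green function of the square is
\[
-\frac1{2\pi}\log|x-y|+O\big(1+|\log\mathrm{dist}(x,\partial\Omega)|\big).
\]
The error term has a bounded mean, since the marginals are uniform. The measures $\mathcal A_h(\delta_{X_i}-\delta_{Y_i})$ are centered and independent, so
\[
n\,\E\|\mu-\nu\|_{H^{-1}}^2=\E\|\mathcal A_h(\delta_X-\delta_Y)\|_{H^{-1}}^2=\frac1\pi\,\E\log\Big(1+\frac{|X-Y|}h\Big)+O(1).
\]
Replacing $h$ by $n^{-1/2}$ costs $O(\log\log n)$. The triangle inequality for $(\E\T)^{1/2}$ now gives the first formula. The second follows because, for $t\leqslant\sqrt2$, $(\Gamma(n^{-1/2})-\Gamma(t))_+=\log(1+\sqrt n\,t)+O(1)$.

\subsection{Proof of Theorem \ref{th:lim}}\label{s:lim}

We work in the original coordinates. Proposition \ref{p:loc} holds there too, since $R$-partitions are preserved by bi-Lipschitz maps. Fix a large $L$ and put $R=Ln^{-1/d}$, so that $K=L^{(d-2)/(4d+2)}$. Take the partition $\chi(U^{-1}x/R-k)$, $k\in\mathbb Z^d$, and $\ell=\lambda R/K$. Here the invertible matrix $U$ and the number $\lambda>0$ range over fixed compact sets.

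We have $\Pi(0<|x-z|\leqslant C_0R)\to0$. Apply Step 2 of Section \ref{s:loc} to the off-diagonal part of $\Pi$, unless this part vanishes. By Lemma \ref{l:stab}, we may then assume that this probability is zero, at the price of an error $o(r^p)$ in $L^1$. The function $a$ is unchanged, and Proposition \ref{p:loc} applies.

Let $x$ be an interior Lebesgue point of $f$ and $af$. Consider the term of $\Phi^{loc}$ whose grid cell contains $x$, and dilate space by $n^{1/d}$. Its configuration converges in total variation to a homogeneous Poisson one, made of coincident pairs with intensity $a(x)f(x)$ and of single atoms of each type with intensity $(1-a(x))f(x)$. The metric converges uniformly to the norm defined by $H(x)$.

Let $m_L(f,a,H;U,\lambda)$ be the mean of one local term in this Poisson model, with atoms of mass one, divided by the volume $L^d|\det U|$ of a grid cell. A local term is at most a constant times its number of atoms. Dominated convergence gives
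\[
n^{p/d}\,\E\Phi^{loc}\to\int_\Omega m_L\big(f(x),a(x),H(x);U,\lambda\big)\,dx.
\]
One pair changes $\Phi^{loc}$ by at most $C\ell^p/n$, so $\mathrm{Var}(n^{p/d}\Phi^{loc})\to0$ by the Efron--Stein inequality. Hence
\begin{equation}\label{mL}
\limsup_{n\to\infty}\E\Big|n^{p/d}W_n-\int_\Omega m_L(f,a,H;U,\lambda)\,dx\Big|\leqslant C/K.
\end{equation}

Apply this first to the uniform law on the Euclidean unit cube, with $Z=X$ with a constant probability $a$ and $Z$ independent of $X$ otherwise. Letting $L\to\infty$ shows that $n^{p/d}\,\E W_n$ has a limit $\beta_{d,p}(a)$, and that
\[
|m_L(1,a,\mathrm{Id};U,\lambda)-\beta_{d,p}(a)|\leqslant C/K.
\]
Clearly $\beta_{d,p}(1)=0$. With probability at least $(1-a)/2$, the point $X_1$ is farther than $n^{-1/d}/C$ from every $Z_j$. So $\beta_{d,p}(a)>0$ for $a<1$.

For general values of $f$ and $H$, take $U=\lambda H^{1/2}$ with $\lambda$ chosen so that $\det U=f$. The change of variables $U$ in the Poisson model gives
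\[
m_L(f,a,H;\mathrm{Id},1)=f\lambda^{-p}\,m_L(1,a,\mathrm{Id};U,\lambda),\qquad f\lambda^{-p}=f^{1-p/d}(\det H)^{p/(2d)}.
\]
Inserting this in \eqref{mL} and letting $L\to\infty$ proves the theorem.

\section{Appendix}\label{s:app}
\subsection{Fluxes}

Write $u(x)-u(y)=\int_0^1\nabla u(x+t(y-x))\cdot(x-y)\,dt$, integrate over $y\in\Omega$, and substitute $w=x+t(y-x)$. This gives the kernel
\[
J(w,x)=(x-w)\int_0^1t^{-d-1}\,\mathbf 1_\Omega\big(x+(w-x)/t\big)\,dt.
\]
The integrand vanishes for $t<|w-x|/\sqrt d$, whence the bound on $J$.

Call $V$ a \emph{flux} of a signed measure $D$ on a cube if $\int u\,dD=\int\nabla u\cdot V$ for all $u\in\mathcal C^1$. If $D$ has mass zero, then $V_hD$ is a flux of $\mathcal A_hD$. By scaling and Young's inequality, a function $v$ with zero integral on a cube of side $h$ has a flux with $\|V\|_p\leqslant Ch\|v\|_p$.

We use the following form of the inequality of Peyre and Ledoux \cite{Pe,Le}. Let $\mu,\nu$ have densities on a cube, let that of $\nu$ be at least $m$, and let $V$ be a flux of $\mu-\nu$. Then
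\begin{equation}\label{flux}
\T(\mu,\nu)\leqslant p^p\,m^{1-p}\,\|V\|_p^p.
\end{equation}
This is the Benamou--Brenier bound along the path $(1-t^p)\mu+t^p\nu$.

\subsection{Proof of Lemma \ref{l:fluct} and of \eqref{emp}}

It suffices to treat even integers $q$. Fix $w$ and put $k(x)=((|w-x|-R)_++h)^{1-d}$. Reveal the pairs $(X_i,Z_i)$ one at a time. The $i$-th martingale increment of $V_hD(w)$ is at most $\frac Cn\big(k(X_i)+k(Z_i)+\int k\,dF\big)$. The inequalities of Burkholder and Rosenthal give
\[
\E|V_hD(w)|^q\leqslant C_q\,n^{-q}\Big(n\int k^2dF+\|k\|_\infty^2\Big)^{q/2}.
\]
Now $\int k^2dF\leqslant C(R/h)^d\,\Gamma(h)$ and $\|k\|_\infty^2=h^{2-2d}\leqslant n\Gamma(h)$. This proves the lemma.

With $D=\F_n-F$ and $R=h$, the lemma and \eqref{flux} give, for every mesh,
\begin{equation}\label{coarse}
\E\T(\mathcal A_h\F_n,F)\leqslant Cr^p.
\end{equation}
Since $\T(\F_n,\mathcal A_h\F_n)\leqslant Ch^p$, the smallest mesh yields the upper bound in \eqref{emp}.

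The lower bound reduces to $p=1$. For the uniform law it is classical: it follows from a volume argument if $d\geqslant3$, and from \cite{AKT} if $d=2$. In general, write $F$ as a mixture that gives weight $1/A$ to the uniform law. Condition on the labels and on the points drawn from the uniform part. Jensen's inequality for the Kantorovich norm gives $\E\T(\F_n,F)\geqslant r_n/C-C/\sqrt n$. This suffices for large $n$, and small $n$ follow by monotonicity in $n$.

\subsection{Proof of Lemma \ref{l:comp}}

Use the plan $(1-\varepsilon)\gamma$. It remains to transport
\[
\bar\mu=(\varepsilon+(1-\varepsilon)s)\mu\quad\text{to}\quad\bar\nu=(\varepsilon+(1-\varepsilon)s')\nu,
\]
so we must bound $\E\T(\bar\mu,\bar\nu)$. Recall that $\T$ is subadditive and that $\T^{1/p}$ is a metric.

\emph{Inside the cells.} Let $Q$ be a cell with $\mu(Q)>0$, and put $\T_Q=\T(\mu|_Q,\mu(Q)F_Q)$. Given that $Q$ contains $m$ points, \eqref{emp} and scaling bound the mean of $\T_Q$ by $C(m/n)h^pr_m^p$. The variable $m$ is binomial, with mean of order $nh^d\geqslant1$. Hence $\sum_Q\E\T_Q\leqslant Cr^p$.

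Weight an optimal plan for $\T_Q$ by $\varepsilon+(1-\varepsilon)s$, which is at most $2\varepsilon+\varepsilon^{1-p}s^p$. This carries $\bar\mu|_Q$ to $(\varepsilon+(1-\varepsilon)\tilde s)\mu(Q)F_Q$, where $\tilde s$ is the conditional mean of $s$ given the target point. The cost is at most
\[
2\varepsilon\T_Q+C\varepsilon^{1-p}h^p\int_Qs^pd\mu.
\]
Let $v$ be the difference between the density of this target and that of $\bar\mu(Q)F_Q$, and put $m_Q=\mu(Q)h^{-d}$. Jensen's inequality gives $\|v\|_p^p\leqslant Cm_Q^{p-1}\int_Qs^pd\mu$. The density of $\bar\mu(Q)F_Q$ is at least $\varepsilon m_Q/C$. By \eqref{flux}, moving on to $\bar\mu(Q)F_Q$ costs at most $C\varepsilon^{1-p}h^p\int_Qs^pd\mu$. Altogether,
\[
\E\T(\bar\mu,\mathcal A_h\bar\mu)+\E\T(\bar\nu,\mathcal A_h\bar\nu)\leqslant C\varepsilon r^p+C\varepsilon^{1-p}h^p\,\E S.
\]

\emph{Between the cells.} By \eqref{coarse}, at a mean cost $C\varepsilon r^p$ we may replace $\mathcal A_h\bar\mu$ and $\mathcal A_h\bar\nu$ by
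\[
\varepsilon F+(1-\varepsilon)\mathcal A_h(s\mu)\quad\text{and}\quad\varepsilon F+(1-\varepsilon)\mathcal A_h(s'\nu).
\]
These measures have densities at least $\varepsilon/A$, and $(1-\varepsilon)V_hD$ is a flux of their difference. We conclude by \eqref{flux}.

\subsection{Proof of Lemma \ref{l:stab}}

\emph{Item 1.} We may assume $p>1$. Let $c_1,c_2$ be $\Delta$ and $\varrho^p$, in either order. Take an optimal matching for $c_1$, and let $\gamma$ be what remains after deleting the edges longer than $t$. Then $\int c_2\,d\gamma\leqslant(1+Ct^\eta)W_{c_1}$, and the deleted mass is at most $Ct^{-p}W_{c_1}$.

With a mesh $h$ of order $t^2$, and \eqref{emp} for the exponent $p^2$, we get
\[
h^p\,\E S\leqslant Ct^pr^p,\qquad\E\|V_hD\|_p^p\leqslant Ct^{-2dp-p^2}r^{p^2}.
\]
Since $p>1$, the second bound is also at most $Ct^pr^p$ when $t$ is a small enough power of $1/n$. Lemma \ref{l:comp} with $\varepsilon=t$ gives $\E(W_{c_2}-W_{c_1})_+\leqslant C(t+t^\eta)r^p$.

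\emph{Items 2 and 3.} For item 2, couple the samples pair by pair, so that two corresponding pairs differ with probability at most $\tau$. In both items, let $\mu,\nu$ be the two empirical measures of the first coordinate. Let $\gamma$ leave a mass $1/n$ in place at each common point. Then $\E S\leqslant2\tau$, and $D=\mu-\nu$ is centered.

Take the smallest mesh $h$. By independence, and since $\int|J_h(w,x)|^2dw\leqslant C\Gamma(h)$, we have $\E\int|V_hD|^2\leqslant C\tau r^2$. The Cauchy--Schwarz inequality and Lemma \ref{l:fluct} give
\[
\E\|V_hD\|_p^p\leqslant\Big(\E\int|V_hD|^2\Big)^{1/2}\Big(\E\int|V_hD|^{2p-2}\Big)^{1/2}\leqslant C\sqrt\tau\,r^p.
\]
Lemma \ref{l:comp} with $\varepsilon=\tau^{1/(2p)}$ yields $\E\T(\mu,\nu)\leqslant C\tau^{1/(2p)}r^p$. The same holds for the second coordinate. The triangle inequality for $W_{\varrho^p}^{1/p}$, H\"older's inequality and \eqref{emp} give both items with $\alpha=1/(2p^2)$.

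\begin{thebibliography}{99}
\bibitem{AKT} M. Ajtai, J. Koml\'os, G. Tusn\'ady. On optimal matchings. \emph{Combinatorica} 4, 1984.
\bibitem{AST} L. Ambrosio, F. Stra, D. Trevisan. A PDE approach to a 2-dimensional matching problem. \emph{Probab. Theory Related Fields} 173, 2019.
\bibitem{AGGT} V. Armegioiu, M. Goldman, F. Grotto, D. Trevisan. Exact asymptotics for the 2D Euclidean random matching problem. arXiv:2609.08717.
\bibitem{BB} F. Barthe, C. Bordenave. Combinatorial optimization over two random point sets. \emph{S\'eminaire de Probabilit\'es} XLV, 2013.
\bibitem{BF} P. Berthet, J.-C. Fort. Weak convergence of empirical Wasserstein type distances. arXiv:1911.02389.
\bibitem{BFK} P. Berthet, J.-C. Fort, T. Klein. A Central Limit Theorem for Wasserstein type distances between two different laws. arXiv:1710.09763.
\bibitem{Caf} L. Caffarelli. Boundary regularity of maps with convex potentials II. \emph{Ann. of Math.} 144, 1996.
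\bibitem{CM} N. Clozeau, F. Mattesini. Annealed quantitative estimates for the quadratic 2D-discrete random matching problem. arXiv:2303.00353.
\bibitem{dBL} E. del Barrio, J.-M. Loubes. Central limit theorems for empirical transportation cost in general dimension. \emph{Ann. Probab.} 47, 2019.
\bibitem{DSS} S. Dereich, M. Scheutzow, R. Schottstedt. Constructive quantization: approximation by empirical measures. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 49, 2013.
\bibitem{GT} M. Goldman, D. Trevisan. Convergence of asymptotic costs for random Euclidean matching problems. \emph{Probab. Math. Phys.} 2, 2021.
\bibitem{GV} F. Granot, A. F. Veinott. Substitutes, complements and ripples in network flows. \emph{Math. Oper. Res.} 10, 1985.
\bibitem{HKSM} S. Hundrieser, M. Klatt, T. Staudt, A. Munk. A unifying approach to distributional limits for empirical optimal transport. arXiv:2202.12790.
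\bibitem{HSM} S. Hundrieser, T. Staudt, A. Munk. Empirical optimal transport between different measures adapts to lower complexity. arXiv:2202.10434.
\bibitem{LP} G. Last, M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2018.
\bibitem{Le} M. Ledoux. On optimal matching of Gaussian samples. \emph{Zap. Nauchn. Sem. POMI} 457, 2017.
\bibitem{LMS} M. Liero, A. Mielke, G. Savar\'e. Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures. \emph{Invent. Math.} 211, 2018.
\bibitem{Lo} G. Loeper. Uniqueness of the solution to the Vlasov--Poisson system with bounded density. \emph{J. Math. Pures Appl.} 86, 2006.
\bibitem{MBNW} T. Manole, S. Balakrishnan, J. Niles-Weed, L. Wasserman. Plugin estimation of smooth optimal transport maps. \emph{Ann. Statist.} 52, 2024.
\bibitem{MNW} T. Manole, J. Niles-Weed. Sharp convergence rates for empirical optimal transport with smooth costs. \emph{Ann. Appl. Probab.} 34, 2024.
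\bibitem{Pe} R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.} 24, 2018.
\bibitem{Sh} L. S. Shapley. Complements and substitutes in the optimal assignment problem. \emph{Naval Res. Logist. Quart.} 9, 1962.
\bibitem{Xu} Y. Xu. Random matching between distinct distributions in two dimensions. arXiv:2610.40509.
\end{thebibliography}
\end{document}
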